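# The Price of Double Counting in Minimum-Volume Boolean Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The support of a study population can be described by a Boolean rule of small volume that covers most subjects. OverRule (Oberst et al., 2020) searches for such a rule after replacing the volume of a union of clauses with the sum of their volumes. We ask how much this relaxation can lose, and whether weaker regularization recovers the loss. With penalty $\lambda$ in the original problem and $\lambda^A$ in the relaxed one, the worst-case loss is a power $\lambda^{-\kappa}$. If features may have arbitrarily many levels, then $\kappa=1/2$ for every $A\ge1$. If the number of levels is bounded, then $\kappa$ is positive for every $A$ but tends to zero, at a rate between $1/\log A$ and $(\log A)^{-1/9}$. The upper bound rests on a dimension-free covering theorem: for every $\delta>0$, a union of $e^n$ subcubes of codimension at most $n$ is covered by $e^{O_\delta(n)}$ subcubes whose volumes sum to at most $e^{\delta n}$ times its own, for large $n$.

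## 1 INTRODUCTION

The conclusions of an observational study apply only to subjects who resemble those observed. Oberst et al. (2020) describe these subjects with a rule in disjunctive normal form (DNF) that minimizes volume plus a complexity penalty, subject to a coverage constraint. Their guarantee concerns the volume of the *union* of the clauses. Their algorithm minimizes the Hamming loss, which is the *sum* of the clause volumes. Two use cases make the difference relevant.

*Scenario 1: Reading an uninformative rule.* The relaxed problem is solved exactly, and the resulting rule excludes almost nothing. May the analyst conclude that no short rule describes the cohort well?

*Scenario 2: Retuning the penalty.* With enough clauses, any rule can be rewritten as a disjoint union, and the two objectives then agree. This rewriting can take exponential size. Does a polynomial reduction of the penalty already remove most of the loss?

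Our contributions are the following: (i) We show that the relaxation can return a rule no better than a random set when a much smaller support rule exists. (ii) For features with arbitrarily many levels, we find the exact worst-case exponent and show that no polynomial retuning changes it. (iii) For boundedly many levels, we prove that polynomial retuning makes the exponent arbitrarily small. This is the main result. (iv) We show that the exponent never reaches zero, and determine its decay up to the power of a logarithm.

## 2 RELATED WORK

Hamming loss is a common surrogate in rule learning (Su et al., 2016; Dash et al., 2018). The closest result to ours is Theorem 4 of Lawless et al. (2023): over arbitrary labeled data sets and candidate clauses, minimizing Hamming loss gives no constant-factor guarantee for zero-one loss. In support estimation the negative class is uniform and all clauses are available. Our lower bounds hold despite these restrictions, and our upper bounds for bounded levels depend on them. Work on minimum-volume sets treats statistical error (Scott and Nowak, 2006) or computation for other shapes (Gao et al., 2025).

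DNF sparsification reduces the number of clauses at a small additive error (Gopalan et al., 2013; Lovett et al., 2020). Recent approximations by narrow DNFs also have additive error (Liu and Meng, 2026; Filmus and Minzer, 2026). These results do not compare the sum of the clause volumes with the volume of their union. The theorem of Park and Pham (2024) makes such a comparison for monotone events, after changing the underlying density by a logarithmic factor. At a fixed density, their minimal-fragment argument gives a factor $(3/2)^w$ for clauses with $w$ binary conditions (Proposition 1). Theorem 2 brings the base of this exponential arbitrarily close to one. To our knowledge no such bound was known.

Several tools are borrowed. Fingerprints and containers follow Balogh et al. (2015) and Saxton and Thomason (2015), and the coupling is that of Marton (1996). The lower bounds use the tribes function of Ben-Or and Linial (1985) and the soft-covering idea of Wyner (1975).

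## 3 DEFINING THE PRICE OF DOUBLE COUNTING

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, where $\mathcal X_j$ is the finite set of *levels* of feature $j$. Write $V$ for the uniform probability measure, or *volume*, and $P$ for the data distribution, which may be empirical. Fix a coverage level $\alpha\in(0,1]$. Logarithms are natural unless a base is shown.

A *clause* of *degree* $w$ is a conjunction of conditions $x_j\in S_j$ on $w$ distinct features, with $\emptyset\ne S_j\subsetneq\mathcal X_j$. A *cell* is a clause in which each $S_j$ is a single level. A *rule* $\mathcal C$ is a set of clauses $a_1,\dots,a_K$, and we also write $\mathcal C$ for their union. If the degrees are $w_1,\dots,w_K$, put
$$
R(\mathcal C)=\sum_k(\lambda_0+\lambda_1w_k),\qquad Q(\mathcal C)=V(\mathcal C)+R(\mathcal C),\qquad H(\mathcal C)=\sum_kV(a_k).
$$
Here $\lambda_0,\lambda_1\ge0$ and $\lambda:=\lambda_0+\lambda_1\in(0,1)$. A rule with a clause of degree zero is identified with the all-true rule, which has $R=0$ and $H=1$. All other rules satisfy $\lambda K\le R\le\lambda\sum_kw_k$.

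The problem of Oberst et al. has value
$$
q^*=\min\{Q(\mathcal C):P(\mathcal C)\ge\alpha\}\in[\lambda,1].
$$
For $A\ge1$, its Hamming relaxation with total penalty $\lambda^A$ is
$$
\hat{\mathcal S}_A\in\arg\min\{H(\mathcal C)+\lambda^{A-1}R(\mathcal C):P(\mathcal C)\ge\alpha\}.\tag{1}
$$
The case $A=1$ is OverRule's DNF support objective with exact clause volumes. We measure the loss by
$$
\kappa_\ell(A)=\limsup_{\lambda\to0}\ \sup\ \frac{\log\big(V(\hat{\mathcal S}_A)/q^*\big)}{\log(1/\lambda)}.
$$
The supremum ranges over all dimensions, domains with at most $\ell$ levels per feature, distributions, splits $\lambda=\lambda_0+\lambda_1$, and minimizers. We write $\ell=\infty$ when the number of levels is unrestricted.

**Theorem 1.** *For every $A\ge1$:*

*(a) $\kappa_\infty(A)=1/2$.*

*(b) For each finite $\ell\ge2$, with $C_\ell$ depending only on $\ell$,*
$$
\frac1{110+20\log_2A}\ \le\ \kappa_\ell(A)\ \le\ \frac{C_\ell}{(\log 2A)^{1/9}}.
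$$

*(c) $\kappa_2(A)\le1-\log_32<0.37$.*

All proofs are in the supplement.

## 4 COVERS OF SMALL TOTAL VOLUME

Any rule containing a feasible rule is feasible. To bound the value of (1), it therefore suffices to cover the optimal rule by few clauses of small total volume.

### 4.1 Deleting Conditions

**Proposition 1.** *Suppose that the features are binary and the clauses of $\mathcal C$ have degree at most $w$. Deleting conditions and removing duplicate clauses yields a rule $\mathcal C'\supseteq\mathcal C$ with $H(\mathcal C')\le(3/2)^wV(\mathcal C)$.*

**Remark.** Since $R(\mathcal C')\le R(\mathcal C)$, the untuned relaxation satisfies $Q(\hat{\mathcal S}_1)\le(3/2)^wQ(\mathcal C)$ for every such feasible $\mathcal C$. Against clauses with three conditions, it loses a factor below $3.4$, whatever the dimension and the number of clauses.

### 4.2 Deleting and Adding Conditions

An optimal rule can have degree of order $\log(1/\lambda)$, and Proposition 1 then loses a fixed power of $\lambda$. We can do much better if clauses may also be split.

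**Theorem 2.** *Fix $\ell\ge2$ and $\delta\in(0,1/2]$. There are $M=\exp(O_\ell(\delta^{-9}))$ and $n_0=n_0(\ell,\delta)$ such that the following holds for $n\ge n_0$, on every domain with at most $\ell$ levels per feature. If $F$ is a union of at most $e^n$ cells of degree at most $n$, then $F$ is contained in a rule $\mathcal C$ with at most $e^{Mn}$ cells, each of degree at most $Mn$, and*
$$
H(\mathcal C)\le e^{\delta n}\,V(F).
$$

Clauses that draw on a small pool of features can be made disjoint by splitting on the whole pool. Heavily overlapping clauses that are spread over many features should be merged instead. The difficulty is that each operation can undo the other.

The proof builds a decision tree for each pool and tracks a smoothed count of nearly satisfied clauses. Outside a set of leaves of small total volume, each point can be passed from one tree to another with little loss in this count. At the receiving leaf, either the clauses associated with that tree make up a sizable share of the count, or the count has grown. Leaves of the first kind have small total volume, and the count can grow only $O(1/\delta)$ times.

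**Remark.** The lower bound in Theorem 1(b) forces $\log M=\Omega(1/\delta)$ as $\delta\to0$, so exponential dependence on a power of $1/\delta$ is necessary. Theorem 2 also has a dual reading. If $P(a)\le\rho V(a)$ for every cell of degree at most $Mn$, then $P(F)\le\rho e^{\delta n}V(F)$.

## 5 WORST-CASE POPULATIONS

A gap between two objective values would not show that the returned rule is poor. The next theorem bounds its actual volume.

**Theorem 3.** *Fix $A\ge1$. Either let $\kappa<1/2$ and allow any number of levels, or let $\kappa=1/(110+20\log_2A)$ and require binary features. As $\lambda\to0$, there are distributions for which:*

1. *Some rule has coverage $1$ and $Q\le\lambda^{\kappa-o(1)}$.*
2. *Every rule with coverage at least $\alpha$, with $H\le1$, and with at most $\lambda^{-A}$ clauses has volume at least $\alpha-o(1)$.*

In both constructions, the data lie in a small union of clauses, while no single clause of appreciable volume holds much more than its share of the data.

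**Remark.** Property 2 applies to every feasible rule whose relaxed objective is no worse than that of the all-true rule, simultaneously for all penalties that sum to at least $\lambda^A$. A search over these penalties cannot help. For comparison, including each point independently with probability $\alpha$ gives expected coverage and volume $\alpha$ without using any data. The many-level construction also works on $[0,1]^d$.

## 6 CONCLUSION

We have shown that summing clause volumes can cost a power of the penalty in support estimation. Polynomial retuning makes this power arbitrarily small when features have boundedly many levels, and leaves it at exactly $1/2$ otherwise. The results are worst-case, and the constants in Theorem 2 are too large to guide tuning in practice. They do not address OverRule's conjunctive form or its propensity stage. The exact power of $\log A$ in Theorem 1(b) remains open.

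# Supplementary Material

The supplement has four parts:

- **Deleting conditions** (A): the proof of Proposition 1.
- **The covering theorem** (B): four lemmas, a construction, and the proof of Theorem 2.
- **Lower bounds** (C): the proof of Theorem 3.
- **The exponents** (D): the proof of Theorem 1.

Throughout, $J(T)$ is the set of features appearing in a clause $T$.

## A Proof of Proposition 1

For each $z\in\mathcal C$, fix a clause $T_z$ of $\mathcal C$ containing it. Draw $y$ uniformly from $\{0,1\}^d$. For each clause $T$, choose an inclusion-minimal $S\subseteq J(T)$ such that overwriting $y$ on $S$ with the values prescribed by $T$ gives a point $z\in\mathcal C$. Keep only the conditions of $T$ on $S$. Let $\mathcal C'$ be the set of resulting clauses.

By minimality, $y$ and $z$ differ on all of $S$. Also $S\subseteq J(T_z)$, because undoing a change outside $J(T_z)$ keeps the point in $T_z$. Thus $(y,S)$ determines the shortened clause, and the map $(y,S)\mapsto(z,S)$ is injective. Hence
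$$
\mathbb E\,H(\mathcal C')\le2^{-d}\sum_{z\in\mathcal C}\ \sum_{S\subseteq J(T_z)}2^{-|S|}\le(3/2)^wV(\mathcal C).
$$
Some $y$ satisfies this bound. ∎

## B The Covering Theorem

Let $\mathcal T$ be the family of cells defining $F$. We may assume that it is nonempty, so $V(F)\ge\ell^{-n}$. We prove the bound $e^{9\delta n}V(F)$; replacing $\delta$ by $\delta/9$ gives the theorem. Set
$$
\beta=\frac{\log(\ell/\delta)}{\delta},\qquad \epsilon=\frac{\delta^2}{3\beta},\qquad \Gamma=4+\log\ell,\qquad \theta=\frac{\delta^2}{2\Gamma\beta^2},
$$
$$
N_1=\Big\lceil\frac{\beta+3}{\epsilon}\Big\rceil,\qquad N_2=\Big\lceil\frac{2\Gamma\beta^2}{\epsilon^2}\Big\rceil,\qquad N=N_1N_2,\qquad h^*=\lceil1/\delta\rceil.
$$
Choose $\eta\in(0,1)$ such that
$$
\xi:=\eta\log\frac{eN}{\theta\eta}\le\frac{\epsilon^2}{8\beta^2}.
$$
The right side equals $\delta^8/(72\log^4(\ell/\delta))$, and $N/\theta$ is bounded by a polynomial in $1/\delta$. We can therefore take $1/\eta=O_\ell(\delta^{-9})$. By the usual binomial estimate,
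$$
\text{a set of size at most }Nn/\theta\text{ has at most }e^{\xi n}\text{ subsets of size at most }\eta n.\tag{S1}
$$

### B.1 Fingerprints and scores

For a set of features $I$, let $\mathcal T_I=\{T\in\mathcal T:I\subseteq J(T)\}$. Call $I$ a *fingerprint* if $|I|\le\eta n$ and $\mathcal T_I\neq\emptyset$. There are at most $e^n2^n\le e^{2n}$ fingerprints. The *container* of a fingerprint is
$$
B_I=\{j:|\mathcal T_{I\cup\{j\}}|\ge e^{-1/\eta}|\mathcal T_I|\}.
$$

**Lemma S1.** *Each container has at most $e^{1/\eta}n$ features. If $T\in\mathcal T$ and $S\subseteq J(T)$, then $I\subseteq S\subseteq B_I$ for some fingerprint $I$.*

*Proof.* The first claim follows from $\sum_j|\mathcal T_{I\cup\{j\}}|\le n|\mathcal T_I|$. For the second, choose $I\subseteq S$ minimizing $e^{|I|/\eta}|\mathcal T_I|$. Since $T\in\mathcal T_I$, comparison with $\emptyset$ gives $|I|\le\eta n$. Comparison with $I\cup\{j\}$ gives $j\in B_I$ for $j\in S\setminus I$, and $I\subseteq B_I$ by definition. ∎

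Let $\Delta(z,T)$ count the conditions of $T$ that $z$ violates. For nonempty $\mathcal A\subseteq\mathcal T$ and a set of features $G$, define the *score*
$$
\phi^G_{\mathcal A}(z)=\log\sum_{T\in\mathcal A}\exp\big(-\beta\Delta(z,T)+\delta|J(T)\cap G|\big).
$$
We abbreviate $\phi^G=\phi^G_{\mathcal T}$, $\phi=\phi^\emptyset_{\mathcal T}$, and $\phi_I=\phi^\emptyset_{\mathcal T_I}$. Pointwise,
$$
\phi_I\le\phi\le n,\qquad-\beta n\le\phi\le\phi^G\le2n.\tag{S2}
$$
For any function $f$ on $\mathcal X$ and cell $a$, we write $f(a)$ for the *uniform average* of $f$ over $a$.

Given $(\mathcal A,G)$ and $z$, draw $T\in\mathcal A$ with probability proportional to its summand in the score. Let $\pi_j(z)$ be the probability that $j\in J(T)$. Then $0\le\pi_j\le1$ and $\sum_j\pi_j\le n$. Jensen's inequality gives, for all $u,z$ and all $G'$ disjoint from $G$,
$$
\phi^G_{\mathcal A}(u)\ge\phi^G_{\mathcal A}(z)-\beta\sum_j\pi_j(z)\mathbf 1[u_j\ne z_j],\tag{S3}
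$$
$$
\phi^{G\cup G'}_{\mathcal A}(z)\ge\phi^G_{\mathcal A}(z)+\delta\sum_{j\in G'}\pi_j(z).\tag{S4}
$$

We use the following consequence of Marton's inequality (Boucheron et al., 2013, Theorem 8.6). Suppose that $f(z)-f(u)\le\sum_jc_j(z)\mathbf 1[u_j\ne z_j]$ for all $u,z$, where $c_j\ge0$ and $\sum_jc_j(z)^2\le v$. Then, under any product measure, $\log\mathbb Ee^{t(f-\mathbb Ef)}\le t^2v/2$ for all real $t$. By (S3), every score $f$ satisfies, for $Z$ uniform on a cell $a$,
$$
\log\mathbb E\,e^{t(f(Z)-f(a))}\le t^2\beta^2n/2.\tag{S5}
$$

**Lemma S2.** *Let $a$ be a cell and let $|G|\le Nn/\theta$. There is a fingerprint $I$ such that*
$$
\mathcal A=\{T\in\mathcal T:I\subseteq J(T)\cap G\subseteq B_I\}
$$
*is nonempty and $\phi^G_{\mathcal A}(a)\ge\phi^G(a)-\epsilon n$.*

*Proof.* By Lemma S1, these families cover $\mathcal T$. By (S1), at most $e^{\xi n}$ of them are nonempty. Hence $\phi^G\le\xi n+\max_{\mathcal A}\phi^G_{\mathcal A}$ pointwise. Averaging over $a$ and using the sub-Gaussian maximal inequality with (S5) gives
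$$
\phi^G(a)\le\max_{\mathcal A}\phi^G_{\mathcal A}(a)+\xi n+\beta n\sqrt{2\xi}.
$$
Each of the last two terms is at most $\epsilon n/2$. ∎

**Lemma S3.** *For $Z$ uniform on $\mathcal X$, $\ \mathbb E\,e^{\delta\phi(Z)}\le e^{2\delta n}V(F)$.*

*Proof.* Let $\Delta(z,F)$ be the Hamming distance from $z$ to $F$. Then $\phi(z)\le n-\beta\Delta(z,F)$, so $e^{\delta\phi(z)}\le e^{\delta n}(\delta/\ell)^{\Delta(z,F)}$.

For each $y\in F$, fix $T_y\in\mathcal T$ containing $y$. If $y$ is a nearest point of $F$ to $z$, the two agree outside $J(T_y)$, since otherwise $T_y$ would contain a nearer point. Grouping the points $z$ by a nearest $y$ gives
$$
\sum_z(\delta/\ell)^{\Delta(z,F)}\le|F|\big(1+(\ell-1)\delta/\ell\big)^n\le|F|e^{\delta n}.\qquad∎
$$

### B.2 A coupling along a decision tree

A decision tree reads features one at a time, and its leaves partition the domain into cells. The next lemma is Marton's coupling, carried out in the order in which a tree reads its input.

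**Lemma S4.** *Let $b$ be a cell, and let $\mathcal E$ be a nonempty set of leaves of a decision tree, all contained in $b$, with total volume $e^{-D}V(b)$. Let $Z$ be uniform on their union and let $c$ be its leaf. We can couple $Z$ with a point $U$ uniform on $b$ so that $\Pr(U_j\ne Z_j\mid Z)=r_j(c)$ depends only on $c$, vanishes for $j\in J(b)$, and satisfies*
$$
\mathbb E\sum_jr_j(c)^2\le2D.
$$

*Proof.* Fix the features in $J(b)$, and generate $Z$ by descending the tree. At a node that reads a new feature $j$, let $\nu$ be the law of $Z_j$ given that the node is reached, and let $\mu$ be uniform on $\mathcal X_j$. Draw $(Z_j,U_j)$ from a maximal coupling of $\nu$ and $\mu$, using fresh randomness. At the leaf, give $Z$ and $U$ the same independent uniform values on all remaining features.

Each new coordinate of $U$ is uniform given the past, so $U$ is uniform on $b$. For the features drawn at nodes, $r_j=(1-\mu(Z_j)/\nu(Z_j))_+$, which is determined by the leaf. For the others, $r_j=0$.

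At a given node, put $W=\mu(Z_j)/\nu(Z_j)$. We have $\mathbb E_\nu W\le1$ and $(1-W)_+^2\le2(W-1-\log W)$. Therefore $\mathbb E_\nu r_j^2\le2\,\mathrm{KL}(\nu\|\mu)$. By the chain rule, the expected sum of these divergences along the path is $D$. ∎

### B.3 Construction of the cover

For each fingerprint $I$ and *stage* $h\in\{0,\dots,h^*\}$, we define a deterministic decision tree $\mathcal D_I^h$. Every such tree begins by reading all features in $B_I$. At stage $0$ it then halts. At stage $h+1$ it sets $G=\emptyset$ and performs at most $N$ rounds of the following form.

1. Let $a$ be the cell given by all values read so far. Apply Lemma S2 to $(a,G)$, breaking ties in a fixed order, to obtain a fingerprint $I'$ and a family $\mathcal A$.
2. Run $\mathcal D^h_{I'}$ from its root, reusing any values already read. Let $b$ be the leaf of $\mathcal D^h_{I'}$ that is reached, and put $c=a\cap b$. With $\pi$ defined by $(\mathcal A,G)$, put $G'=\{j\notin G:\pi_j(c)\ge\theta\}$.
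3. *Deviation.* If $\phi^G_{\mathcal A}(c)<\phi^G_{\mathcal A}(a)-\epsilon n$ or $\phi(c)>\phi(a)+\epsilon n$, go to the next round.
4. *Growth.* Otherwise, if $\sum_{j\in G'}\pi_j(c)\ge\delta n/\beta$, replace $G$ by $G\cup G'$ and go to the next round.
5. *Stop.* Otherwise, halt at the leaf $c$. We say that $c$ *points to* $(I',b)$.

Since $|G'|\le n/\theta$, we always have $|G|\le Nn/\theta$, as step 1 requires. We distinguish three kinds of leaves:

- A leaf is *exhausted* if it is reached after $N$ rounds without a stop.
- A leaf $c$ pointing to $(I',b)$ is *irregular* if $\phi_{I'}(b)<\phi(c)-4\delta n$.
- A leaf $b$ of $\mathcal D^h_I$ is *accepted* if $\phi_I(b)\ge(1-\delta)\phi(b)-5\delta n$.

The rule $\mathcal C$ consists of all exhausted, irregular, and accepted leaves of all the trees.

### B.4 Proof of Theorem 2

We first bound the total volume of each kind of leaf at a single stage.

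**Exhausted leaves.** In any round without a deviation, Lemma S2 gives
$$
\phi^G_{\mathcal A}(c)\ge\phi^G(a)-2\epsilon n.\tag{S6}
$$
In a growth round, (S4) and $\delta^2/\beta=3\epsilon$ then give
$$
\phi^{G\cup G'}(c)\ge\phi^{G\cup G'}_{\mathcal A}(c)\ge\phi^G_{\mathcal A}(c)+3\epsilon n\ge\phi^G(a)+\epsilon n.
$$
By (S2), there cannot be $N_1$ consecutive growth rounds. An exhausted leaf therefore has at least $N_2$ deviations in its history.

Run the tree on a uniform input. At the start of a round, the input is conditionally uniform on $a$, and averages over $c$ are conditional expectations. By Jensen's inequality and (S5), a deviation has conditional probability at most $2e^{-\epsilon^2n/(2\beta^2)}$. A union bound over the choice of $N_2$ rounds shows that the exhausted leaves of one tree have total volume at most $4^Ne^{-\Gamma n}$. For $n\ge N$, summing over fingerprints gives at most
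$$
4^Ne^{(2-\Gamma)n}\le\ell^{-n}\le V(F).
$$

**Irregular leaves.** Fix a tree $\mathcal D_I^{h+1}$, a fingerprint $I'$, and a leaf $b$ of $\mathcal D^h_{I'}$. Let $\mathcal E$ be the set of irregular leaves of $\mathcal D_I^{h+1}$ that point to $(I',b)$. Suppose it is nonempty, and take $D,Z,U,c$ from Lemma S4.

The leaf $c$ determines the objects $a,\mathcal A,G,G',\pi$ of its final round. That round had no deviation, so (S6) and (S2) give
$$
\phi^G_{\mathcal A}(c)\ge\phi(a)-2\epsilon n\ge\phi(c)-3\epsilon n\ge\phi(c)-\delta n.
$$
Because $\mathcal A\subseteq\mathcal T_{I'}$, we also have $\phi_{I'}\ge\phi^G_{\mathcal A}-\delta n$ pointwise. Apply this at $U$, use (S3), and take expectations:
$$
\phi_{I'}(b)=\mathbb E\,\phi_{I'}(U)\ge\mathbb E\,\phi(c)-2\delta n-\beta\,\mathbb E\sum_j\pi_j(c)r_j(c).\tag{S7}
$$
We split the last sum into three parts.

- If $j\in G$ and $\pi_j(c)>0$, then $j\in B_{I'}$ by the definition of $\mathcal A$. The cell $b$ fixes this feature, so $r_j(c)=0$.
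- The features in $G'$ contribute at most $\delta n/\beta$, since the round was not a growth round.
- The remaining features have $\pi_j(c)<\theta$, so their squared weights sum to at most $\theta n$. By Cauchy–Schwarz and Lemma S4, their expected contribution is at most $\sqrt{2\theta nD}$.

Thus (S7) yields
$$
\phi_{I'}(b)\ge\mathbb E\,\phi(c)-3\delta n-\beta\sqrt{2\theta nD}.
$$
Every leaf in $\mathcal E$ is irregular, so $\beta\sqrt{2\theta nD}>\delta n$. This says that $D>\Gamma n$, and hence that $\mathcal E$ has volume at most $e^{-\Gamma n}V(b)$. Summing over $b$, $I'$, and $I$ gives at most $e^{(4-\Gamma)n}=\ell^{-n}\le V(F)$.

**Accepted leaves.** If $b$ is an accepted leaf of $\mathcal D_I^h$, Jensen's inequality gives
$$
V(b)\le e^{5\delta n}\int_be^{\phi_I-(1-\delta)\phi}\,dV.
$$
By (S1), each $T$ belongs to $\mathcal T_I$ for at most $e^{\xi n}\le e^{\delta n}$ fingerprints. Hence $\sum_Ie^{\phi_I}\le e^{\delta n}e^\phi$ pointwise. The leaves of each tree are disjoint, so by Lemma S3 the accepted leaves at one stage have total volume at most
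$$
e^{6\delta n}\int e^{\delta\phi}\,dV\le e^{8\delta n}V(F).
$$

Adding the three bounds over all stages gives, for large $n$,
$$
H(\mathcal C)\le(h^*+1)(e^{8\delta n}+2)V(F)\le e^{9\delta n}V(F).
$$

**Coverage.** Suppose that $x\in T\in\mathcal T$ and $x\notin\mathcal C$. By Lemma S1, choose a fingerprint $I_{h^*}$ whose container includes $J(T)$. Let $b_{h^*}$ be the leaf of $\mathcal D^{h^*}_{I_{h^*}}$ containing $x$. Then $b_{h^*}\subseteq T$, so $\phi(b_{h^*})\ge0$.

No leaf containing $x$ is exhausted. We can therefore follow pointers to obtain pairs $(I_h,b_h)$ with $x\in b_h$, for $h=h^*-1,\dots,0$. None of these leaves is irregular or accepted, so
$$
\phi(b_{h+1})-4\delta n\le\phi_{I_h}(b_h)<(1-\delta)\phi(b_h)-5\delta n.
$$
By downward induction, $\phi(b_h)>0$ and $\phi(b_h)>\phi(b_{h+1})+\delta n$ for each $h<h^*$. Then $\phi(b_0)>h^*\delta n\ge n$, contradicting (S2). Hence $F\subseteq\mathcal C$.

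**Size.** By Lemma S1 and induction, a tree at stage $h$ has depth at most $(N+1)^he^{1/\eta}n$. Put
$$
M_0=(N+1)^{h^*}e^{1/\eta}=\exp(O_\ell(\delta^{-9})).
$$
The rule has at most $(h^*+1)e^{2n}\ell^{M_0n}$ cells, each of degree at most $M_0n$. For large $n$, the choice $M=(3+\log\ell)M_0$ suffices. ∎

## C Lower Bounds

Put $\zeta=\lambda^{2A}$ and assume that $\lambda$ is small. We first reduce Theorem 3 to an inequality for single clauses.

### C.1 From clauses to rules

**Lemma S5.** *Let $\rho\ge1$. Suppose that $P_0(a)\le\rho V(a)+\zeta$ for every clause $a$ on $\mathcal X$, and that $P_0(F_0)=1$ for a rule $F_0$. Let $m=\lceil\rho\log^2(1/\zeta)\rceil$. There is a distribution $P$ on $\mathcal X^m$ for which some rule has coverage $1$ and $Q\le mQ(F_0)$, while every rule with $K$ clauses satisfies*
$$
V(\mathcal C)\ge P(\mathcal C)-\frac{H(\mathcal C)}{\log(1/\zeta)}-2K\zeta.
$$

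*Proof.* Draw $Z$ uniformly from $\mathcal X^m$. Form $X$ by replacing one uniformly chosen block with an independent draw from $P_0$, and let $P$ be the law of $X$. The union of the $m$ copies of $F_0$, one on each block, proves the first claim.

For a clause $a=a^1\times\dots\times a^m$,
$$
\begin{aligned}
\Pr(X\in a,\ Z\notin a)&=\frac1m\sum_iP_0(a^i)\big(1-V(a^i)\big)\prod_{i'\ne i}V(a^{i'})\\
&\le\frac\rho mV(a)\log\frac1{V(a)}+\zeta\\
&\le\frac{V(a)}{\log(1/\zeta)}+2\zeta.
\end{aligned}
$$
Here we used $1-v\le\log(1/v)$ and then $v\log(1/v)\le v\log(1/\zeta)+\zeta$. Summing over the clauses bounds $P(\mathcal C)-V(\mathcal C)$. ∎

When $H\le1$ and $K\le\lambda^{-A}$, both error terms are $o(1)$, which is property 2 of Theorem 3. It remains to construct $P_0$ and $F_0$ with $\rho\,Q(F_0)\le\lambda^{\kappa-o(1)}$.

### C.2 Proof of Theorem 3 for binary features

Set
$$
b=10+\lceil2\log_2A\rceil,\qquad g=2^b,\qquad t=\Big\lfloor\frac{\log_2(1/\lambda)}{2b}\Big\rfloor.
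$$
Since $1+i/10\le2^{i/2}$ for $i\ge0$, we have $g\ge80Ab$.

Take $t$ blocks, each with $g$ groups of $b$ bits. Call a group *full* if all its bits equal $1$. Let $F_0$ require a full group in every block. It has $g^t\le\lambda^{-1/2}$ clauses of degree $bt$, and volume $(1-(1-1/g)^g)^t\le(3/4)^t$. As $\log_2(4/3)>2/5$,
$$
Q(F_0)=O(\lambda^{1/(5b)}).
$$

Let $P_0$ be uniform conditioned on *exactly* one full group in every block. In one block, the conditioning event has probability $(1-1/g)^{g-1}$. Given any values for $i$ of its groups, the event is impossible, or requires that none of the others is full, or requires that exactly one is. In each case its conditional probability is at most $(1-1/g)^{g-i-1}$.

A clause $a$ of degree $w$ touches at most $w$ groups in total. Bayes' rule and independence of the blocks give
$$
P_0(a)\le(1-1/g)^{-w}V(a)=V(a)^{1-\gamma},\qquad\gamma=-\log_2(1-1/g)\le2/g.
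$$
If $V(a)<\zeta^2$, then $P_0(a)\le\zeta$. Otherwise $P_0(a)\le\zeta^{-2\gamma}V(a)$. So Lemma S5 applies with $\rho=\lambda^{-4A\gamma}\le\lambda^{-1/(10b)}$, and $\rho\,Q(F_0)=O(\lambda^{1/(10b)})$. Finally, $10b\le110+20\log_2A$. ∎

### C.3 Proof of Theorem 3 for unrestricted levels

The symbols in this subsection are defined afresh. Fix $\gamma\in(0,1/4)$ with $(1-3\gamma)/2\ge\kappa$, and set
$$
\epsilon=\gamma^{1/\gamma},\quad t=\lfloor\tfrac12\log(1/\lambda)\rfloor,\quad\ell=\lceil e^{\epsilon t}\rceil,\quad d=\ell t,\quad s=\lceil\ell^2e^t\rceil.
$$
Each of the $d$ features has levels $1,\dots,\ell$. Call the level $\ell$ *extreme*.

Draw sets $E_1,\dots,E_s$ independently, including each feature in each set independently with probability $\epsilon$. Let $F_0$ have the clauses
$$
a_k=\bigwedge_{j\notin E_k}(x_j<\ell),\qquad k=1,\dots,s.
$$
Under $P_k$, let the features be independent. Feature $j$ is extreme with probability $1/(\epsilon\ell)$ if $j\in E_k$, and with probability zero otherwise. When it is not extreme, it is uniform on the other levels. Put $P_0=s^{-1}\sum_kP_k$. Then $P_0(F_0)=1$, and the average of $P_k$ over the random set $E_k$ is $V$.

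*The rule is small.* A fixed point with $i$ extreme features lies in $F_0$ with probability at most $\min(1,s\epsilon^i)\le s^\gamma\gamma^i$. For large $t$ we have $s\le e^{2t}$, so
$$
\mathbb E\,V(F_0)\le s^\gamma\Big(1-\frac{1-\gamma}\ell\Big)^d\le e^{-(1-3\gamma)t}.
$$
Also $R(F_0)\le\lambda sd=O(te^{-(1-3\epsilon)t})$, and $\epsilon\le\gamma$. By Markov's inequality, $Q(F_0)\le\lambda^{\kappa-o(1)}$ with probability at least $1/2$.

*No clause is dense.* Consider first the $3^d$ clauses built from the conditions $x_j=\ell$ and $x_j<\ell$. Suppose that $a$ has $i$ conditions of the first type, and put $i_0=\lceil5A/\epsilon\rceil$.

If $i\ge i_0$, then $P_0(a)\le(\epsilon\ell)^{-i_0}\le\epsilon^{-i_0}e^{-5At}\le\zeta$ for large $t$.

If $i<i_0$, the ratios $P_k(a)/V(a)$ are independent and nonnegative with mean one. For large $t$, they are at most
$$
\epsilon^{-i_0}(1-1/\ell)^{-d}\le B:=2\epsilon^{-i_0}e^t.
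$$
Chernoff's bound gives $\Pr(P_0(a)>2V(a))\le e^{-s/(3B)}\le e^{-\epsilon^{i_0}\ell^2/6}$. Since $d=o(\ell^2)$, a union bound shows that, with probability $1-o(1)$,
$$
P_0(a)\le2V(a)+\zeta\tag{S8}
$$
for all these clauses.

Now take any clause. Given which features are extreme, $P_0$ and $V$ are the same product measure. In computing either measure of the clause, we may therefore replace each condition by its conditional probability given $\mathbf 1[x_j=\ell]$. That function is a convex combination of $0$, $1$, $\mathbf 1[x_j=\ell]$, and $\mathbf 1[x_j<\ell]$. Expanding the product extends (S8) to every clause.

Some choice of the sets $E_k$ has both properties, and Lemma S5 applies with $\rho=2$. The same argument works on $[0,1]^d$ if "extreme" means $x_j>1-1/\ell$. ∎

## D Proof of Theorem 1

**Lower bounds.** The all-true rule is feasible for (1) with objective $1$. Every minimizer therefore has $H\le1$ and at most $\lambda^{-A}$ clauses. Theorem 3 gives the lower bounds in (a) and (b).

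**Upper bounds.** Let $\mathcal C^*$ attain $q^*$. If it is the all-true rule, there is nothing to prove. Otherwise it has $K\le q^*/\lambda$ clauses. For every rule $\mathcal C\supseteq\mathcal C^*$,
$$
V(\hat{\mathcal S}_A)\le H(\hat{\mathcal S}_A)\le H(\mathcal C)+\lambda^{A-1}R(\mathcal C).\tag{S9}
$$

*(a)* Take $\mathcal C=\mathcal C^*$. Since $H(\mathcal C^*)\le KV(\mathcal C^*)$, we get $V(\hat{\mathcal S}_A)\le Kq^*$. Also $V(\hat{\mathcal S}_A)\le1$. Therefore
$$
V(\hat{\mathcal S}_A)/q^*\le\min(q^*/\lambda,\ 1/q^*)\le\lambda^{-1/2}.
$$

*(b)* Let $w=\lceil\ell\log(1/\lambda)\rceil$. Shorten every clause of $\mathcal C^*$ of degree greater than $w$ to exactly $w$ conditions. Each shortened clause has volume at most $(1-1/\ell)^w\le\lambda$. The resulting set $F\supseteq\mathcal C^*$ thus has $V(F)\le V(\mathcal C^*)+K\lambda\le q^*$.

The set $F$ is a union of at most $\ell^w/\lambda$ cells of degree at most $w$. For small $\lambda$, Theorem 2 applies with $n=c\log(1/\lambda)$, where $c$ depends only on $\ell$. By (S9),
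$$
V(\hat{\mathcal S}_A)\le\lambda^{-c\delta}q^*+\lambda^AMne^{Mn}\le\lambda^{-c\delta}q^*+\lambda^{A-2cM}.
$$
If $A\ge2cM+1$, the last term is at most $\lambda\le q^*$, so $\kappa_\ell(A)\le c\delta$. For large $A$, this allows $\delta=O_\ell((\log A)^{-1/9})$. For the remaining values of $A$, use (a) and enlarge $C_\ell$.

*(c)* Let $w=\lceil\log_3(1/\lambda)\rceil$. Apply Proposition 1 to the clauses of $\mathcal C^*$ of degree at most $w$, and keep the others. By (S9),
$$
V(\hat{\mathcal S}_A)\le\big((3/2)^w+2^{-w}/\lambda+1\big)q^*\le4\lambda^{-(1-\log_32)}q^*.\qquad∎
$$
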